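# Equilibria of single-source flow markets and submodular markets by averaging and splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Vazirani showed that an equilibrium of a flow market with one source and $r$ sinks can be found with $O(r^2)$ max-flow computations. We give a short proof, with the bound $r$, for directed and undirected networks in which every sink is reachable from the source. The algorithm is a form of the classical decomposition method that keeps one feasible flow and only moves sinks toward an average. Its correctness rests on two invariants and needs no uncrossing, parametric search or convex program. The same argument gives a strongly polynomial algorithm for submodular utility allocation markets in which every agent can obtain positive utility, with submodular function minimization as a subroutine.

*JEL classification:* C62, C63

*Keywords:* Market equilibrium; Eisenberg–Gale market; Combinatorial algorithm; Maximum flow; Polymatroid

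## 1. Introduction

The equilibria of several basic markets are the optima of convex programs. Eisenberg and Gale (1959) gave such a program for linear Fisher markets, and Kelly (1997) gave one for markets in network capacity. A convex program does not by itself yield an exact, strongly polynomial algorithm. For Kelly's flow market with one source, Garg et al. (2005) found such an algorithm when the network is a tree.

Jain and Vazirani (2010) settled the single-source case for all networks. Their main result (Theorem 6 of their paper) is that equilibrium flows and edge prices can be found with $O(r^2)$ max-flow computations, where $r$ is the number of sinks. They also gave a strongly polynomial algorithm for the more abstract *submodular utility allocation (SUA) markets* (their Theorem 15). Both algorithms are ascending price auctions. Most of the analysis concerns the inner search for the next cut or set to be priced, whose length is bounded by an uncrossing argument.

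We reprove both results with a different algorithm. For flow markets, $r$ max-flow computations suffice (Theorem 5). For an SUA market with $n$ agents, $n^2$ submodular function minimizations suffice (Theorem 8). We assume rational data, and that each agent has positive money and can obtain a positive amount of flow or utility. These last two conditions only exclude degenerate instances: an agent without money can be ignored, and an agent who has money but can buy nothing rules out an equilibrium.

### 1.1. Earlier approaches

The equilibrium allocations in these markets are weighted versions of the lexicographically optimal flows of Megiddo (1974) and, as Nagano (2007) observed for SUA markets, the lexicographically optimal bases of Fujishige (1980). Two other routes to the theorems are therefore known.

The first is parametric maximum flow (Gallo et al., 1989), recently simplified by Beines et al. (2024). These algorithms match the time bound of one run of a particular max-flow algorithm, and their analysis works with its distance labels and other internal structure.

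The second, which is the closest to ours, is the decomposition method of Fujishige (1980); see also Groenevelt (1991). It tries to give all agents the average, finds a bottleneck if this fails, and solves the two sides of the bottleneck as separate problems. Versions for networks appear in the balanced flow algorithm of Devanur et al. (2008) and in Mairal et al. (2010). The method is easy to state, but one must prove that the two separate solutions fit together. This is done through the optimality conditions of a convex program (e.g., Bach, 2010), or through the nested minimizers of a parametric submodular function (e.g., Nagano and Kawahara, 2013).

### 1.2. Algorithmic contributions

We keep Fujishige's rule of splitting at the average, but never solve a subproblem afresh. We hold one feasible allocation and an ordered list of blocks. Within a block, agents above the average give to agents below it, and nobody passes the average. The values in a block therefore stay within their previous range, so blocks that are in the right order remain so. This observation replaces the proof that the two sides fit together. For flows, the only fact needed about the subroutine is that a maximum flow has no augmenting path.

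The individual tools are not new. Balancing moves on a feasible flow appear in Tarjan et al. (2006), pricing by node potentials is standard, and the facts about tight sets in Section 4 go back to Edmonds (1970). We also claim no gain in speed over the decomposition method, which needs only linearly many subroutine calls. The contribution is the form of the algorithm and the short proof that this form permits.

## 2. The flow market

Let $G=(V,E)$ be a directed graph with positive rational capacities $c(e)$, a source $s$, and a set $T\subseteq V\setminus\{s\}$ of $r\ge1$ sinks, each reachable from $s$. Sink $i$ has rational money $m_i>0$. An *equilibrium* consists of flows on paths from $s$ to the sinks, jointly within the capacities, and nonnegative edge prices such that:

1. every edge with positive price is saturated;
2. each sink receives flow only on its cheapest paths;
3. each sink $i$ pays exactly $m_i$ for its flow.

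In an undirected network, an edge has one price and its capacity is shared by the two directions.

We represent flows on edges. A *flow* is a function $f$ with $0\le f\le c$ that is conserved outside $T\cup\{s\}$ and has net inflow $u_i\ge0$ at each sink $i$. Every flow decomposes into cycles and paths from $s$ to the sinks, and the paths ending at $i$ carry $u_i$ in total.

An edge $(x,y)$ gives a *residual arc* $x\to y$ of capacity $c(x,y)-f(x,y)$ and a residual arc $y\to x$ of capacity $f(x,y)$. Arcs of capacity zero are omitted.

The *level* of sink $i$ is its bang-per-buck, $u_i/m_i$. For $W\subseteq V$, we write $u(W)$ and $m(W)$ for the sums of $u_i$ and $m_i$ over the sinks in $W$. We call $W$ *uneven* if two of its sinks have different levels.

## 3. Algorithm for single-source multiple-sink markets

The algorithm maintains a flow $f$ and an ordered partition of $V$ into *blocks* $W_0,W_1,\dots,W_k$. The block $W_0$ contains $s$ and no sink, and every other block contains a sink. There are two invariants.

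- **(I1)** No residual arc leads from a block to a later block.
- **(I2)** If sink $i$ lies in an earlier block than sink $j$, then $u_i/m_i\ge u_j/m_j$.

**Algorithm 1** *(Flow market).*

1. Find a flow $f$ maximizing $u(V)$. Let $W_0$ be the set of nodes reachable from $s$ by residual arcs, and let $W_1=V\setminus W_0$.

2. While some block $W$ is uneven, fix $\lambda=u(W)/m(W)$. Call a sink of $W$ *rich* if its level is above $\lambda$ and *poor* if its level is below $\lambda$.

   (a) *Average.* Using only residual arcs inside $W$, send as much flow as possible from the rich sinks to the poor ones. A rich sink $i$ may send at most $u_i-\lambda m_i$, and a poor sink $i$ may receive at most $\lambda m_i-u_i$. Update $f$.

   (b) *Split.* If some sink is still rich, let $R$ be the set of nodes reachable from the still-rich sinks by residual arcs inside $W$. Replace $W$ by $R$ followed by $W\setminus R$.

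3. Put $\pi=0$ on $W_0$ and $\pi=m(W_j)/u(W_j)$ on $W_j$ for $j\ge1$. Output $f$ and the prices
$$p(x,y)=\max\{0,\ \pi(y)-\pi(x)\}.$$

Step 1 is one max-flow computation, after the sinks are joined to an auxiliary terminal by edges of unbounded capacity. Step 2(a) is also one max-flow computation, with the sending and receiving limits placed on arcs from an auxiliary source and to an auxiliary terminal.

**Example 2.** Consider Example 1 of Jain and Vazirani (2010). Edges $(s,a)$ and $(s,c)$ have capacity 2, edge $(a,b)$ has capacity 1, and edges $(a,d),(c,d),(c,b)$ have capacity 10. The sinks are $b$ and $d$, with $m_b=120$ and $m_d=10$.

Suppose Step 1 sends all four units to $d$. Step 2(a) returns one unit through $a$ and two through $c$, and delivers them to $b$. Sink $d$ is still rich, so the blocks become $\{s\},\{a,d\},\{b,c\}$, with $\pi=0,10,40$. The nonzero prices are $p(s,a)=10$, $p(a,b)=30$ and $p(s,c)=40$.

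**Lemma 3.** *Algorithm 1 maintains* (I1) *and* (I2), *and executes Step 2 at most $r-1$ times.*

**Proof.** Since the initial flow is maximum, $W_0$ contains no sink. Both invariants hold after Step 1.

Step 2(a) changes only edges inside $W$. It preserves $u(W)$, and it moves each level in $W$ toward $\lambda$ without passing it. Since $\lambda$ is a weighted average of the old levels in $W$, the new levels lie between the smallest and the largest old one. Both invariants therefore survive Step 2(a).

The weighted average is still $\lambda$. So either all levels in $W$ now equal $\lambda$, or both a rich and a poor sink remain. In the second case $R$ contains every rich sink. It contains no poor sink, since otherwise Step 2(a) could have sent more flow. Hence both new blocks contain a sink and (I2) holds. No residual arc leads from $R$ to $W\setminus R$, so (I1) holds too.

To count iterations, give an uneven block with $q$ sinks the weight $q-1$, and give all other blocks weight zero. The total weight is initially at most $r-1$. Each iteration reduces it by at least one, because $W$ either ceases to be uneven or has its sinks divided between two blocks. □

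**Lemma 4.** *The prices output by Algorithm 1, together with the paths in any decomposition of $f$, form an equilibrium.*

**Proof.** By (I1), an edge going to a later block is saturated and an edge going to an earlier block carries no flow. Some edge enters the last block $W_k$, because its sinks are reachable from $s$. Hence $u(W_k)>0$. By (I2), $\pi$ is then well defined and nondecreasing along the list of blocks. No block is uneven, so $\pi(i)=m_i/u_i$ for every sink $i$.

An edge with positive price goes to a later block, so it is saturated. Every edge satisfies
$$p(x,y)\ \ge\ \pi(y)-\pi(x).$$
Equality holds if the edge carries flow, since such an edge does not go to an earlier block.

Summing along a path, every path from $s$ to $i$ costs at least $\pi(i)$, and every such path in the decomposition costs exactly $\pi(i)$. So sink $i$ uses only cheapest paths and pays $u_i\pi(i)=m_i$. Likewise, each cycle in the decomposition costs zero. Discarding the cycles therefore leaves all edges of positive price saturated. □

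**Theorem 5.** *Consider a directed or undirected flow market with one source and $r$ sinks, with positive rational capacities and money, in which every sink is reachable from the source. Rational equilibrium flows and prices can be found with at most $r$ max-flow computations on networks of size $O(|V|+|E|)$ and $O(r(|V|+|E|))$ further operations. In particular, they can be found in strongly polynomial time.*

**Proof.** For directed networks, correctness and the number of max-flow computations follow from Lemmas 3 and 4. The remaining work is linear per iteration.

For an undirected network, replace each edge by two opposite edges of the same capacity and run the algorithm. Then cancel opposite flows and give the edge $\{x,y\}$ the price $|\pi(x)-\pi(y)|$. If $\pi(x)<\pi(y)$, then $(x,y)$ is saturated and $(y,x)$ is empty, so the undirected edge is saturated. In either direction an edge costs at least the increase in $\pi$, with equality in the direction of its flow. The last paragraph of the proof of Lemma 4 now applies unchanged.

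It remains to bound the sizes of the numbers. Scale the capacities and money to integers. Use a strongly polynomial max-flow algorithm that preserves integrality, such as that of Edmonds and Karp (1972). An iteration multiplies the common denominator of the flow by at most the integer $m(W)\le m(V)$. All flow values thus have a common denominator of at most $m(V)^{r-1}$, and they are bounded by the capacities. So all numbers, including the prices, have polynomial length. □

## 4. Algorithm for SUA markets

Let $A$ be a set of $n$ agents with rational money $m_i>0$. Let $v:2^A\to\mathbf Q$ be a monotone submodular function, given by a value oracle, with $v(\emptyset)=0$ and $v(\{i\})>0$ for all $i$. A vector $u\ge0$ is *feasible* if $u(S)\le v(S)$ for all $S\subseteq A$, and $S$ is *tight* if equality holds. An *equilibrium* is a feasible $u$ together with prices $p_S\ge0$, positive only on tight sets, such that
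$$\sum_{S\ni i}p_S=m_i/u_i\qquad\text{for every } i\in A.$$

Like Jain and Vazirani, we use the following result: a minimizer of a rational submodular function given by a value oracle can be found in strongly polynomial time (Iwata et al., 2001; Schrijver, 2000).

We also need two standard facts. First, unions and intersections of tight sets are tight. Indeed, if $X$ and $Y$ are tight, then
$$u(X\cup Y)+u(X\cap Y)=v(X)+v(Y)\ge v(X\cup Y)+v(X\cap Y),$$
and feasibility forces both sets to be tight.

Second, one submodular minimization lets us *raise* agent $i$ up to a cap $\gamma\ge u_i$. Find a set $S\ni i$ minimizing $v(S)-u(S)$, and increase $u_i$ by the smaller of this minimum and $\gamma-u_i$. The vector remains feasible. If the cap is not reached, then $S$ is now tight, and we say that $S$ *stops* $i$. Raising never changes the utility of a member of a tight set, so tight sets stay tight.

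Levels, uneven blocks, and rich and poor agents are defined as before. The blocks $W_1,\dots,W_k$ now partition $A$. Write $A_j=W_j\cup\dots\cup W_k$ and $A_{k+1}=\emptyset$. We keep (I2) and replace (I1) by:

- **(I1′)** Every set $A_j$ is tight.

**Algorithm 6** *(SUA market).*

1. Starting from $u=0$, raise each agent in turn with cap $\infty$. Let $W_1=A$.

2. While some block $W$ is uneven, fix $\lambda=u(W)/m(W)$ and let $u^\circ$ be the current vector.

   (a) *Average.* Lower every rich agent $i$ to $\lambda m_i$. Raise each poor agent $i$ in turn with cap $\lambda m_i$, and let $X$ be the union of the sets that stop them. Then raise each lowered agent $i$ in turn with cap $u^\circ_i$.

   (b) *Split.* If some agent is still rich, replace $W$ by $W\setminus X$ followed by $W\cap X$.

3. Put $\pi_0=0$ and $\pi_j=m(W_j)/u(W_j)$ for $j\ge1$. Output $u$ and the prices $p_{A_j}=\pi_j-\pi_{j-1}$. All other sets have price zero.

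**Lemma 7.** *Algorithm 6 maintains* (I1′) *and* (I2), *and executes Step 2 at most $n-1$ times.*

**Proof.** After Step 1 every agent lies in a tight set, so $A$ is tight.

Consider an iteration on $W=W_j$. Step 2(a) keeps $u$ feasible and changes only utilities in $W$. Its net effect is to move each level in $W$ toward $\lambda$ without passing it.

We check that it preserves $u(W)$. Let $Y$ be the union of all sets that are tight after Step 2(a). An agent with $u_i<u_i^\circ$ was stopped while being raised back, and so lies in $Y$. Hence
$$u(A)=v(Y)+u(A\setminus Y)\ \ge\ u^\circ(Y)+u^\circ(A\setminus Y)=v(A).$$
Feasibility gives $u(A)=u^\circ(A)$, and so $u(W)=u^\circ(W)$. Each set in (I1′) contains $W$ or is disjoint from it, and therefore is still tight.

The set $X$ contains every agent who is still poor. It was tight at a moment when nobody in $W$ was rich, and only raises followed. So it is still tight and contains no rich agent. If $W$ is split, the one new set required by (I1′) is $(X\cap A_j)\cup A_{j+1}$, which is tight.

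Thus each level has moved toward $\lambda$, the average is unchanged, and a split puts all rich agents in the first part and all poor agents in the second. Invariant (I2) and the iteration count follow as in Lemma 3. □

**Theorem 8.** *Consider an SUA market with $n$ agents and positive rational money, whose function $v$ is rational, is given by a value oracle, and is positive on singletons. Algorithm 6 finds a rational equilibrium with at most $n^2$ submodular function minimizations, and runs in strongly polynomial time.*

**Proof.** At termination $u(W_k)=v(W_k)>0$. By (I2), $0<\pi_1\le\dots\le\pi_k$, so the prices are nonnegative. By (I1′), only tight sets have positive prices. An agent $i\in W_j$ belongs to exactly $A_1,\dots,A_j$ among the sets priced in Step 3. Their prices sum to $\pi_j=m_i/u_i$. So the output is an equilibrium.

Step 1 and each of the at most $n-1$ iterations perform at most $n$ raises, which gives at most $n^2$ minimizations.

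To bound the numbers, scale the money to integers. Let $Q$ be the product of the denominators of $v(S)$ over the at most $n^2$ minimizers $S$ that are found. Every utility that occurs lies in $[0,v(A)]$. Its denominator divides the product of $Q$ and the at most $n-1$ integers $m(W)$ used in Step 2. So all numbers have length polynomial in $n$ and in the lengths of the money values and oracle answers. □

## 5. Discussion

The prices found by Algorithm 1 have the same form as those of the ascending auction. If $\pi_j$ is the value of $\pi$ on $W_j$, then the price of an edge is the sum of $\pi_j-\pi_{j-1}$ over the nested sets $W_j\cup\dots\cup W_k$ that it enters. The auction must find these cuts in order, which is why it needs an inner search. Algorithm 1 may find them in any order, and every iteration either splits a block or finishes one.

What we give up is the interpretation of the computation itself as an auction, since prices appear only in the last step. We have also not revisited the separate results of Jain and Vazirani on efficiency, fairness and competition monotonicity.
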